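# Electrostatics of the Coulomb gas on a circle as an exact inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the logarithmic Coulomb gas on a circle or a line. Its free energy is commonly estimated by Dyson's continuum formula, which adds a local entropy term to the electrostatic energy. We prove that for inverse temperatures $0<\beta\le2$ this estimate is a lower bound, with no error term. It holds for every number of particles and every density of finite entropy (and, on the line, of finite logarithmic moment). For $\beta>2$ it fails, and we find the optimal constant per particle in that range too. This gives the sharp Lieb–Oxford inequality for the one-dimensional log gas at all temperatures. For $\beta\le2$ it follows that the continuum formula bounds from above the partition function with external point charges, provided that charges on the circle itself are nonnegative. The proof makes the particle number continuous and uses an inequality for the Nazarov–Sklyanin Lax operator.

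## 1 Introduction

A gas of $N$ unit charges on the unit circle describes the eigenvalues of the circular random matrix ensembles [1]. With additional point charges it also describes string emission from a decaying D-brane, chaotic scattering and polynuclear growth. Jokela, Järvinen and Keski-Vakkuri [2] studied these problems when the external charges are of order $N$. They argued that

$$\log Z\approx-\beta\mathcal E-\Big(1-\frac\beta2\Big)\int\rho\log\rho+c_\beta N ,\tag{1}$$

where $\rho$ is the equilibrium density, $\mathcal E$ is its electrostatic energy and $c_\beta$ is an explicit constant. The last two terms treat the gas near each point as a uniform gas of the same density. This idea goes back to Dyson [1], and in density functional theory it is called the local density approximation.

Formulas of this type are known to hold asymptotically. See [3,4] for log gases in regular potentials, and [5] for short-range gases, where the error is controlled by gradients of the density. These results concern densities that vary slowly compared with the particle spacing.

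The closest earlier bounds that need no such assumption leave out the entropy term. At $\beta=2$, where that term vanishes, Widom [6] observed that a Toeplitz determinant with positive symbol is bounded by its Szegő asymptotics. For $\beta\le2$, Jiang and Matsumoto [7] used Jack polynomials to bound moments of traces by their Gaussian values. Gorbunov [8] obtained the corresponding Gaussian bound on exponential moments.

In this paper we show that for $\beta\le2$ the whole right side of (1), maximized over $\rho$, is an upper bound for every $N$. The potential may vary on any scale, and the density may have gaps.

Equivalently, we bound the free energy of a state from below by its electrostatic energy plus a local functional of its density. At zero temperature such bounds are called Lieb–Oxford inequalities [9], and it has been conjectured for electrons that the uniform gas gives the best constant (see [10]). We settle the corresponding question for the one-dimensional log gas at every positive temperature: the uniform gas gives the best constant if and only if $\beta\le2$.

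The main difficulty is the range $\beta<2$. Interpolating between $\beta=0$ and $\beta=2$ gives the right functional but loses an amount proportional to $N$. We instead follow Widom in proving monotonicity in the particle number. For $\beta<2$ the potential has to move as particles are added, and the required differential inequality comes from the Lax operator of [11,12].

The paper is organized as follows. Section 2 states the results. Section 3 proves the operator inequality, and Section 4 uses it to bound exponential moments. Section 5 proves the sharp free energy inequality. Section 6 treats external charges and the bulk scaling limit. Appendix A contains two approximation arguments.

## 2 The free energy and its continuum approximation

Throughout, we write

$$\theta=\beta/2,\qquad \kappa=1-\theta .$$

Let $X$ be the unit circle $\mathbb T$ or the line $\mathbb R$. Integrals with no indicated measure are taken with respect to arclength divided by $2\pi$. On $\mathbb T$ we write $f=\sum f_kz^k$ and $\|f\|_{1/2}^2=\sum_{k\ge1}k|f_k|^2$.

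A *state* is a symmetric probability density $P$ on $X^N$. Its one-particle density $\rho$ is normalized by $\int\rho=N$. We call $P$ *admissible* if

$$\int\rho\,\big(|\log\rho|+\log(2+|z|)\big)<\infty .$$

Its free energy, in units of the temperature, is

$$\mathcal F_\beta(P)=\int P\log(N!\,P)+\beta\int PW,\qquad W=-\sum_{i<j}\log|z_i-z_j| .$$

Dyson's functional is

$$\Phi_\beta(\rho)=\theta I(\rho)+\kappa S(\rho),$$

where

$$I(\rho)=-\iint\rho(z)\rho(w)\log|z-w|,\qquad S(\rho)=\int\rho\log\rho .$$

For admissible states, $\Phi_\beta$ is finite and $\mathcal F_\beta\in(-\infty,\infty]$ (Appendix A.2). On the circle, $I(\rho)=\sum_{k\ge1}|\rho_k|^2/k$.

The Dyson gas is the state on $\mathbb T^N$ proportional to $e^{-\beta W}$. We denote its averages by $\langle\cdot\rangle_N$. Its partition function is

$$Z_0(N)=\frac1{N!}\int e^{-\beta W}=\frac{\Gamma(1+\theta N)}{N!\,\Gamma(1+\theta)^N}.$$

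Stirling's formula gives

$$\log Z_0(N)=-\kappa N\log N+c_\beta N+\tfrac12\log\theta+o(1),\tag{2}$$

with

$$c_\beta=\theta\log\theta+1-\theta-\log\Gamma(1+\theta).$$

(The term $1-\theta$ is printed as $(2-\beta)/\beta$ in [2].) We have $c_2=0$ and $(\log\Gamma)'(1+\theta)>\log\theta$. Hence $c_\beta$ is positive for $\beta<2$ and negative for $\beta>2$. The local density approximation to $\mathcal F_\beta(P)$ is $\Phi_\beta(\rho)-c_\beta N$.

**Theorem 1.** *Let $N\ge1$, and let $P$ be an admissible state on the circle or the line. Then*

$$\mathcal F_\beta(P)\ \ge\ \Phi_\beta(\rho)-\begin{cases}c_\beta N,&0<\beta\le2,\\ 0,&\beta\ge2.\end{cases}\tag{3}$$

*For $\beta\le2$, no smaller constant independent of $N$ can replace $c_\beta$. For $\beta\ge2$, the infimum of $\mathcal F_\beta(P)-\Phi_\beta(\rho)$ is zero for each $N$. In particular, the local density approximation is a lower bound for all admissible states if and only if $\beta\le2$.*

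Theorem 1 rests on the following bound for the Dyson gas.

**Theorem 2.** *Let $0<\beta\le2$ and $N\ge1$. Let $g\in H^{1/2}(\mathbb T)$ and $h\in C(\mathbb T)$ be real functions of mean zero. Then*

$$\log\Big\langle\exp\sum_{i=1}^N\big(g(z_i)+\kappa h(z_i)\big)\Big\rangle_N\ \le\ \frac1\theta\|g\|_{1/2}^2+\kappa(N+1)\log\int e^h .\tag{4}$$

The case $h=0$ is the Gaussian bound of [6,8]. In (4), a given potential can be divided in any way into a part $g$ that costs electrostatic energy and a part $\kappa h$ that costs entropy.

## 3 An inequality for the Lax operator

In this section $\theta\in(0,1)$ is irrational and $N$ is fixed.

### 3.1 Jack polynomials

Let $\Lambda=\mathbb C[p_1,p_2,\dots]$, graded by $\deg p_k=k$. Let $(\cdot,\cdot)$ be the inner product, antilinear in its first argument, for which monomials are orthogonal and

$$\Big\|\prod_kp_k^{d_k}\Big\|^2=\prod_k(k/\theta)^{d_k}d_k! .$$

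The Jack polynomials $J_\lambda$ with parameter $1/\theta$ form an orthogonal basis of $\Lambda$, indexed by Young diagrams. By the Pieri rule, $p_1J_\lambda$ is a linear combination of the $J_{\lambda\cup s}$, where $s$ runs over the boxes addable to $\lambda$.

The box $s$ in row $i$ and column $j$ has content

$$[s]=(j-1)-\theta(i-1).$$

Distinct boxes have distinct contents, since $\theta$ is irrational. For real $a\ge\theta N$, put

$$M_\lambda(a)=\prod_{s\in\lambda}\frac{a+[s]}{a+[s]+\kappa}$$

if $\lambda$ has at most $N$ rows, and $M_\lambda(a)=0$ otherwise. In the first $N$ rows $a+[s]\ge\theta$, so $0\le M_\lambda\le1$. With $p_k=\sum_iz_i^k$, Macdonald's orthogonality relation ([13, VI.10]; see also [7, Lemma 4.2]) reads

$$\big\langle\overline{J_\lambda}\,J_\mu\big\rangle_N=M_\lambda(\theta N)\,(J_\lambda,J_\mu).\tag{5}$$

Extend the inner product to $\Lambda[\zeta]=\Lambda\otimes\mathbb C[\zeta]$ by making the powers of $\zeta$ orthonormal. Let $\pi_0$ be evaluation at $\zeta=0$, which is the orthogonal projection onto $\Lambda$. The Nazarov–Sklyanin operator is

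$$L\Psi=\kappa\,\zeta\frac{\partial\Psi}{\partial\zeta}+\sum_{k\ge1}\Big(k\zeta^k\frac{\partial\Psi}{\partial p_k}+\theta p_k\,(\zeta^{-k}\Psi)_+\Big),$$

where $(\cdot)_+$ discards negative powers of $\zeta$. It is symmetric and preserves total degree. Let $\mathcal H_\lambda$ be the span of the vectors $L^jJ_\lambda$, $j\ge0$.

We quote two results of Nazarov and Sklyanin [11] and of Mickler and Moll [12, Theorems 1.4 and 2.2, Lemma 3.5]. In the notation of [12], our parameters are $\varepsilon_1=1$, $\varepsilon_2=-\theta$ and $V_k=\theta p_k$.

- The space $\Lambda[\zeta]$ is the orthogonal direct sum of the $\mathcal H_\lambda$. The eigenvalues of $L$ on $\mathcal H_\lambda$ are simple, and they are the contents of the boxes addable to $\lambda$.
- One has $\pi_0(x-L)^{-1}J_\lambda=T_\lambda(x)J_\lambda$, where

$$T_\lambda(x)=\frac1x\prod_{s\in\lambda}\frac{(x-[s])(x-[s]-\kappa)}{(x-[s]-1)(x-[s]+\theta)}=\frac{\prod_{r\ \rm removable}(x-[r]-\kappa)}{\prod_{s\ \rm addable}(x-[s])}.\tag{6}$$

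In particular, $\pi_0\mathcal H_\lambda=\mathbb CJ_\lambda$. The orthogonal projection $\Pi_\lambda$ onto $\mathcal H_\lambda$ therefore commutes with both $L$ and $\pi_0$.

The number $[r]+\kappa$ is the content of the box one row and one column beyond $r$. Thus every zero and every pole of $T_\lambda$ is the content of a box outside $\lambda$.

### 3.2 Multiplication by $\zeta$

A shift property of the following kind appears in the work of Mickler [14]. We include a proof.

**Lemma 3.** *If $s$ is addable to $\lambda$, $\psi\in\mathcal H_\lambda$ and $L\psi=[s]\psi$, then $\zeta\psi\in\mathcal H_{\lambda\cup s}$.*

*Proof.* The definition of $L$ gives

$$L(\zeta\Psi)-\zeta(L+\kappa)\Psi\in\Lambda,\qquad L(p_1\Psi)-p_1L\Psi=\zeta\Psi .\tag{7}$$

Write $c=[s]$. Fix $\mu$ such that $\eta=\Pi_\mu(\zeta\psi)\ne0$, and put $\chi=\Pi_\mu(p_1\psi)$. By (7), there is a scalar $b$ with

$$\pi_0\eta=0,\qquad(L-c-\kappa)\eta=bJ_\mu,\qquad(L-c)\chi=\eta .$$

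Since $J_\mu$ is cyclic, no eigenvector in $\mathcal H_\mu$ is orthogonal to it. As $\eta\perp J_\mu$, this forces $b\ne0$. Then $J_\mu$ lies in the range of $L-c-\kappa$, so for the same reason $c+\kappa$ is not an eigenvalue on $\mathcal H_\mu$.

The relation $\pi_0\eta=0$ now says that $T_\mu(c+\kappa)=0$. By (6), $s$ is a removable box of $\mu$. In particular $s\in\mu$, so $c$ is neither a zero nor a pole of $T_\mu$. Hence

$$\chi=\frac b\kappa\big[(L-c-\kappa)^{-1}-(L-c)^{-1}\big]J_\mu,\qquad\pi_0\chi=\frac b\kappa T_\mu(c)J_\mu\ne0 .$$

On the other hand, $\pi_0\chi$ is a multiple of $\Pi_\mu(p_1J_\lambda)$. By the Pieri rule, $\mu$ is $\lambda$ with one box added, and that box must be $s$. $\square$

### 3.3 The operator inequality

Define a positive semidefinite form on $\Lambda[\zeta]$ by

$$(\Psi,\Psi')_a=\sum_\lambda M_\lambda(a)\,(\Pi_\lambda\Psi,\Pi_\lambda\Psi').$$

For this form too, $L$ is symmetric and $\Lambda$ is orthogonal to $\zeta\Lambda[\zeta]$.

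Put $u=a+\theta$. For $\lambda$ with at most $N$ rows, let $Y_\lambda=-1/T_\lambda(-u)$. The first formula in (6) gives

$$\frac u{Y_\lambda}=\prod_{s\in\lambda}\Big(1+\frac\theta{(a+[s])(a+[s]+1+\theta)}\Big).\tag{8}$$

**Proposition 4.** *Let $a\ge\theta N$ and $F\in\Lambda$. Let $q(\zeta)$ be a polynomial with $q(0)=1$, and let $r_k$ be the Fourier coefficients of $|q|^2$ on $\mathbb T$. Then*

$$\sum_\lambda M_\lambda Y_\lambda\|\Pi_\lambda F\|^2\ \le\ ur_0\,(F,F)_a+2\theta\,{\rm Re}\sum_{k\ge1}r_k\,(F,p_kF)_a ,\tag{9}$$

*where the sum on the left is over diagrams with at most $N$ rows.*

*Proof.* Consider the Hermitian form $K(\Psi,\Psi')=(\Psi,(u+L)\Psi')_a$, and write $K[\Psi]=K(\Psi,\Psi)$. We show that $K[qF]$ lies between the two sides of (9).

*Step 1: the lower bound.* If $\lambda$ has at most $N$ rows, then $u+L\ge u-\theta N>0$ on $\mathcal H_\lambda$. For $\Psi\in\mathcal H_\lambda$, the Cauchy–Schwarz inequality gives

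$$|(J_\lambda,\Psi)|^2\le(J_\lambda,(u+L)^{-1}J_\lambda)\,(\Psi,(u+L)\Psi).$$

By (6), this says that $Y_\lambda\|\pi_0\Psi\|^2\le(\Psi,(u+L)\Psi)$. Take $\Psi=\Pi_\lambda(qF)$, so that $\pi_0\Psi=\Pi_\lambda F$. Multiplying by $M_\lambda$ and summing shows that the left side of (9) is at most $K[qF]$.

*Step 2: $K[\zeta\Psi]\le K[\Psi]$ for every $\Psi$.* Expand $\Psi=\sum\psi_{\lambda,s}$, where $\psi_{\lambda,s}\in\mathcal H_\lambda$ and $L\psi_{\lambda,s}=[s]\psi_{\lambda,s}$. Then

$$K[\Psi]=\sum_{\lambda,s}M_\lambda\,(u+[s])\,\|\psi_{\lambda,s}\|^2 .$$

By Lemma 3, $\Pi_\mu(\zeta\Psi)=\zeta\Psi^\mu$ with $\Psi^\mu=\sum_{\lambda\cup s=\mu}\psi_{\lambda,s}$. By (7), $(\zeta\Psi^\mu,L\zeta\Psi^\mu)=(\Psi^\mu,(L+\kappa)\Psi^\mu)$. Therefore

$$K[\zeta\Psi]=\sum_{\lambda,s}M_{\lambda\cup s}\,(u+[s]+\kappa)\,\|\psi_{\lambda,s}\|^2 .$$

Compare the two sums term by term. If $\lambda\cup s$ has more than $N$ rows, the second term is zero and the first is nonnegative. Otherwise the required inequality is

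$$\frac{a+[s]}{a+[s]+\kappa}\le\frac{u+[s]}{u+[s]+\kappa},$$

which holds because $u\ge a$ and $\kappa\ge0$.

*Step 3: the upper bound.* We have $\pi_0LF=0$, and $\pi_0L(\zeta^kF)=\theta p_kF$ for $k\ge1$. Thus

$$K[F]=u(F,F)_a,\qquad K(F,\zeta^kF)=\theta(F,p_kF)_a .$$

Write $q=q_0+\zeta\tilde q$, expand $K[qF]$, and apply Step 2 to $\zeta\tilde qF$. This gives

$$K[qF]\le u|q_0|^2(F,F)_a+2\theta\,{\rm Re}\sum_{k\ge1}\bar q_0q_k\,(F,p_kF)_a+K[\tilde qF].$$

This holds for any value of $q_0$, so we may iterate it. Since $r_k=\sum_j\bar q_jq_{j+k}$, the result is the right side of (9). $\square$

## 4 Increasing the number of particles

We now prove Theorem 2. Let $\sigma=e^h/\int e^h$. We may assume that $g$ and $\sigma>0$ are trigonometric polynomials. Indeed, the Fejér means of $\sigma$ converge uniformly, and those of $g$ converge almost everywhere and in $H^{1/2}$, so Fatou's lemma gives the general case. Both sides of (4) are then continuous in $\theta$, so we may also assume that $\theta\in(0,1)$ is irrational.

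For real $\nu\ge N+1$, put

$$a=\theta(\nu-1),\qquad u=\theta\nu,\qquad\sigma_\nu=1+\frac{N+1}\nu(\sigma-1),\qquad\ell(\nu)=\int\log\sigma_\nu .$$

Thus $\nu\sigma_\nu$ is obtained from $(N+1)\sigma$ by adding a uniform charge. Define

$$f=g+\kappa\log\sigma_\nu,\qquad F=\exp\sum_{k\ge1}f_kp_k,\qquad R(\nu)=(F,F)_a\ge1 .$$

The restriction to $N$ rows in $M_\lambda(a)$ is kept fixed as $\nu$ varies. Appendix A.1 shows that the series below converge, that they may be differentiated termwise, and that (5) and (9) apply to them.

We claim that

$$\frac d{d\nu}\Big(\log R(\nu)+\kappa\nu\,\ell(\nu)\Big)\ge0 .\tag{10}$$

Let $v=1/\sigma_\nu$. Then $\partial_\nu\log\sigma_\nu=(v-1)/\nu$, and hence

$$\frac d{d\nu}(\nu\ell)=\ell+v_0-1,\qquad\partial_\nu F=\frac\kappa\nu\sum_{k\ge1}v_kp_kF .\tag{11}$$

Introduce probabilities $\omega_\lambda$ and a real number $B$ by

$$\omega_\lambda=\frac{M_\lambda\|\Pi_\lambda F\|^2}R,\qquad B=\frac2{\nu R}\,{\rm Re}\sum_{k\ge1}v_k\,(F,p_kF)_a .$$

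Differentiating both $M_\lambda(a)$ and $F$, we find

$$\frac{d\log R}{d\nu}=\kappa\sum_\lambda\omega_\lambda\sum_{s\in\lambda}\frac\theta{(a+[s])(a+[s]+\kappa)}+\kappa B .$$

Since $\kappa\le1+\theta$ and $\log(1+x)\le x$, formula (8) shows that the inner sum is at least $\log(u/Y_\lambda)$. Jensen's inequality then gives

$$\frac{d\log R}{d\nu}\ge-\kappa\log\sum_\lambda\omega_\lambda\frac{Y_\lambda}u+\kappa B .\tag{12}$$

Apply Proposition 4 with

$$q(\zeta)=\exp\Big(-\sum_{k\ge1}(\log\sigma_\nu)_k\,\zeta^k\Big).$$

Then $q(0)=1$ and $|q|^2=e^\ell v$ on $\mathbb T$. Dividing (9) by $uR$ gives

$$0<\sum_\lambda\omega_\lambda\frac{Y_\lambda}u\le e^\ell(v_0+B).$$

Insert this in (12) and use $\log x\le x-1$. The unknown quantity $B$ cancels:

$$\frac{d\log R}{d\nu}\ge-\kappa(\ell+v_0+B-1)+\kappa B=-\kappa(\ell+v_0-1).$$

Together with (11), this proves (10).

It remains to compare the two ends. At $\nu=N+1$ we have $\ell=-\log\int e^h$ and $f-f_0=g+\kappa h$. By (5),

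$$R(N+1)=\langle|F|^2\rangle_N=\Big\langle\exp\sum_i(g+\kappa h)(z_i)\Big\rangle_N .$$

As $\nu\to\infty$ we have $\ell=O(\nu^{-2})$, because $\int(\sigma-1)=0$. Also, since $M_\lambda\le1$,

$$\log R(\nu)\le\log\|F\|^2=\theta^{-1}\|f\|_{1/2}^2\longrightarrow\theta^{-1}\|g\|_{1/2}^2 .$$

Thus (10) implies (4). $\square$

## 5 The sharp free energy inequality

We now prove Theorem 1. Write $\Delta(P)=\mathcal F_\beta(P)-\Phi_\beta(\rho)$.

### 5.1 Three properties of $\Delta$

The following hold for every $\beta>0$.

*(a) Conformal invariance.* Let $\gamma$ be a Möbius map between the line and the circle, in either direction. Suppose that $A=\int\rho\log|\gamma'|$ converges absolutely. We have

$$|\gamma(z)-\gamma(w)|^2=|\gamma'(z)|\,|\gamma'(w)|\,|z-w|^2 .\tag{13}$$

Transporting $P$ by $\gamma$ therefore changes $\mathcal F_\beta$ by $-A-\theta(N-1)A$. It changes $I$ by $-NA$ and $S$ by $-A$. Since $1+\theta(N-1)=\theta N+\kappa$, the value of $\Delta$ is unchanged.

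*(b) Additivity.* Let $P$ be a bounded, compactly supported state on the line. Form a state $P^{(k)}$ of $kN$ particles by symmetrizing $k$ independent translates of $P$ that occupy disjoint intervals. On its support, $(kN)!\,P^{(k)}$ is a product of $k$ factors $N!\,P$. So both entropy terms are additive. By independence, the mean interaction of two copies equals the corresponding cross term in $\theta I$. Hence

$$\Delta(P^{(k)})=k\,\Delta(P).$$

*(c) Truncation.* If $P$ is admissible and $\mathcal F_\beta(P)<\infty$, then $\Delta(P)=\lim_j\Delta(P_j)$ for some bounded states $P_j$. Each $P_j$ confines its particles to a compact subset of $\mathbb R$, respectively of $\mathbb T\setminus\{1\}$. This is proved in Appendix A.2.

By (a) and (c), it suffices to prove (3) either for all bounded states on the circle, or for all bounded, compactly supported states on the line.

### 5.2 High temperature

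Let $\beta\le2$, and let $P$ be a bounded state on the circle. Its relative entropy with respect to the Dyson gas is $\mathcal F_\beta(P)+\log Z_0(N)$.

Let $\sigma>0$ be continuous with $\int\sigma=1$. Jensen's inequality and Theorem 2, with $h=\log\sigma-\int\log\sigma$, give

$$\mathcal F_\beta(P)+\log Z_0(N)\ge\int g\rho-\frac1\theta\|g\|_{1/2}^2+\kappa\int(\rho+1)\log\sigma .$$

Choose $g_k=\theta\rho_k/|k|$ for $0<|k|\le j$, and $g_k=0$ otherwise. Let $\sigma$ be the $j$th Fejér mean of $(\rho+1)/(N+1)$. As $j\to\infty$ we obtain

$$\mathcal F_\beta(P)+\log Z_0(N)\ge\theta I(\rho)+\kappa\int(\rho+1)\log\frac{\rho+1}{N+1}.\tag{14}$$

Since $(x+1)\log(x+1)\ge x\log x$, equations (14) and (2) imply

$$\Delta(P)\ge-\log Z_0(N)-\kappa(N+1)\log(N+1)\ge-c_\beta N-C\log(N+1),\tag{15}$$

where $C$ depends only on $\beta$.

Additivity removes the logarithm. Let $P$ be bounded and compactly supported on the line. Map $P^{(k)}$ to the circle and apply (15). This gives

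$$k\,\Delta(P)\ge-c_\beta kN-C\log(kN+1).$$

Dividing by $k$ and letting $k\to\infty$ proves (3) for $\beta\le2$.

### 5.3 Transporting a uniform state

The following identity is used at low temperature and again in Section 6.

Let $\rho>0$ be smooth on the circle with $\int\rho=N$. Let $\psi$ be a primitive of $\rho(e^{it})/N$, and let $\phi=\psi^{-1}$. Then $\phi$ is a diffeomorphism of $\mathbb R/2\pi\mathbb Z$ that carries the constant density $N$ to $\rho$. Define the smooth even function

$$G(x)=-\int_0^{2\pi}\log\frac{|e^{i\phi(y+x)}-e^{i\phi(y)}|}{|e^{ix}-1|}\,\frac{dy}{2\pi}.$$

Its mean is $G_0=I(\rho)/N^2$, and its value at zero satisfies $NG(0)=S(\rho)-N\log N$.

Its other Fourier coefficients are nonnegative. To see this, fix $k\ge1$ and write $e^{ik\psi(t)}=\sum_jb_je^{ijt}$. A change of variables and an integration by parts give

$$\int_0^{2\pi}e^{ij\phi(y)-iky}\,\frac{dy}{2\pi}=\frac jk\,\bar b_j .$$

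Using $-\log|1-z|=\sum_{j\ne0}z^j/(2|j|)$ on $\mathbb T$, we get

$$G_k=\frac1{2k^2}\Big(\sum_j|j||b_j|^2-k\Big)\ge0 .$$

The last step is the degree formula $\sum_jj|b_j|^2=k$ (see [15]), which here is just Parseval's identity.

Now take random angles $y_1,\dots,y_N$ with a rotation invariant law and finite mean energy, and put $p_k=\sum_je^{iky_j}$. Applying $\phi$ to each angle changes the mean of $2W$ by

$$\mathbb E\sum_{i\ne j}G(y_i-y_j)=\sum_kG_k\,\mathbb E|p_k|^2-NG(0).$$

Therefore

$$2\,\mathbb EW(\phi(y))=2\,\mathbb EW(y)+N\log N+I(\rho)-S(\rho)+2\sum_{k\ge1}G_k\,\mathbb E|p_k|^2 .\tag{16}$$

### 5.4 Low temperature

For $\beta>2$ we need one more input, a zero temperature bound. It uses the optimality of strictly correlated states in one dimension, due to Seidl and to Colombo, De Pascale and Di Marino [16]. See [10] for the relation of that result to Lieb–Oxford constants. We verify the optimality directly, using a decomposition of the kernel like the one in [17].

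**Lemma 5.** *Every bounded state on the circle satisfies $2\int PW\ge I(\rho)-S(\rho)$.*

*Proof.* Rotate all particles by one random angle whose law is a Poisson kernel. This preserves $\int PW$ and makes $\rho$ smooth and positive. As the kernel concentrates, $I$ and $S$ converge to their original values. So we may assume that $\rho$ is smooth and positive.

For $0<r\le\pi$,

$$-\log\sin\frac r2=\int_0^\pi\frac{(x-r)_+}{4\sin^2(x/2)}\,dx .$$

If $Q(t,x)$ is the number of particles in the arc $[t,t+x)$, it follows that

$$2W+N(N-1)\log2=\int_0^\pi\frac{dx}{4\sin^2(x/2)}\int_0^{2\pi}Q(Q-1)\,dt .$$

The mean of $Q$ is fixed by $\rho$. Among integer random variables with a given mean, $\mathbb E\,Q(Q-1)$ is smallest for the one supported on two consecutive integers.

Let $y$ be a uniformly rotated regular $N$-gon. The configuration $\phi(y)$ has density $\rho$, and its count in each arc is supported on two consecutive integers. Hence $\int PW\ge\mathbb EW(\phi(y))$. For the polygon, $2W(y)=-N\log N$. The lemma now follows from (16) and $G_k\ge0$. $\square$

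For $\theta\ge1$, combine the lemma with the case $\beta=2$ of Section 5.2:

$$\mathcal F_\beta(P)=\mathcal F_2(P)+2(\theta-1)\int PW\ge I+(\theta-1)(I-S)=\Phi_\beta(\rho).$$

This completes the proof of (3).

### 5.5 Optimality of the constants

By (2), the Dyson gas has

$$\Delta=-c_\beta N-\tfrac12\log\theta+o(1).$$

Its image on the line has a Cauchy density, so it is admissible, and by (a) it has the same $\Delta$. Hence $c_\beta$ is optimal for $\beta\le2$.

A single uniformly distributed particle on the circle has $\Delta=0$. By (a) and (c), there are bounded, compactly supported one-particle states on the line with $\Delta$ arbitrarily close to zero. By (b), the same holds with $N$ particles, and by (a) it also holds on the circle. This proves the assertion for $\beta\ge2$, and with it Theorem 1. $\square$

## 6 External charges and other applications

Throughout this section, $0<\beta\le2$.

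### 6.1 The $n$-point partition functions

Place real charges $\xi_1,\dots,\xi_n$ at distinct points $w_a\in\mathbb C$, with $\xi_a\ge0$ whenever $|w_a|=1$. Put

$$V(z)=-\sum_a\xi_a\log|z-w_a|,\qquad\mathcal E_\xi=-\sum_{a<b}\xi_a\xi_b\log|w_a-w_b| .$$

The partition function of [2] and the electrostatic energy are

$$Z_n=\frac1{N!}\int_{\mathbb T^N}e^{-\beta(W+\sum_iV(z_i)+\mathcal E_\xi)},\qquad\mathcal E[\rho]=\tfrac12I(\rho)+\int V\rho+\mathcal E_\xi .$$

**Corollary 6.** *For $0<\beta\le2$, every $N\ge1$ and all charges as above,*

$$\log Z_n\le c_\beta N+\sup_\rho\Big\{-\beta\mathcal E[\rho]-\Big(1-\frac\beta2\Big)\int\rho\log\rho\Big\},\tag{17}$$

*where $\rho\ge0$ runs over bounded densities of mass $N$. The same holds for any integrable potential $V$ that is bounded below.*

*Proof.* The Gibbs state $P$ is bounded, and $\log Z_n=-\mathcal F_\beta(P)-\beta\int V\rho-\beta\mathcal E_\xi$. Apply Theorem 1. $\square$

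The bound becomes explicit when there is no gap. Suppose that all $|w_a|<1$ and that

$$\rho_*(z)=N-\sum_a\xi_a\Big(\frac{1-|w_a|^2}{|z-w_a|^2}-1\Big)>0\quad\text{on }\mathbb T .$$

Completing the square in each Fourier mode gives $\mathcal E[\rho]=\mathcal E[\rho_*]+\frac12I(\rho-\rho_*)$. We claim that

$$-C\le\log Z_n+\beta\mathcal E[\rho_*]+\kappa S(\rho_*)-c_\beta N\le\frac{\kappa^2}\theta\|\log\rho_*\|_{1/2}^2 ,\tag{18}$$

where $C$ depends only on $\beta$ and on the profile $\rho_*/N$.

For the upper bound, insert $S(\rho)\ge S(\rho_*)+\int(\rho-\rho_*)\log\rho_*$ in (17), and maximize over each Fourier mode of $\rho-\rho_*$.

For the lower bound, transport the Dyson gas to the density $\rho_*$ as in Section 5.3. Its entropy term increases by $S(\rho_*)-N\log N$. By (16), the resulting state has

$$\Delta=-\log Z_0(N)-\kappa N\log N+2\theta\sum_{k\ge1}G_k\langle|p_k|^2\rangle_N .$$

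By (5) and $M_\lambda\le1$, we have $\theta\langle|p_k|^2\rangle_N\le k$. So the last term is at most $2\sum kG_k<\infty$. The Gibbs variational principle and (2) now give the lower bound.

Neither bound in (18) depends on $N$ when the positions and the ratios $\xi_a/N$ are fixed. Thus, in the ungapped phase of the double scaling limit of [2], inequality (17) overestimates $Z_n$ by at most a bounded factor.

### 6.2 The Poisson kernel

The scattering problem in [2] has a single charge $\xi=-(N-1)-2/\beta$ at a point $0<|w|<1$. In Theorem 2 it corresponds to

$$h=-\log|z-w|^2,\qquad g=\theta Nh .$$

Put $D=-\log(1-|w|^2)$. Then $\|h\|_{1/2}^2=\log\int e^h=D$. Applying (13) to an automorphism of the disk shows that the left side of (4) equals $(\theta N^2+\kappa N)D$. The right side is $(\theta N^2+\kappa(N+1))D$.

So for $\beta<2$ the factor $N+1$ in (4) cannot be replaced by a number smaller than $N$. We do not know whether it can be replaced by $N$. If it can, the Poisson kernels give equality. Theorem 1 does not depend on this question.

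### 6.3 Structure factor and bulk limit

In (4), take $g=\epsilon b(z^k+z^{-k})$ and $h=\epsilon b'(z^k+z^{-k})$ with $b+\kappa b'=1$. Comparing the terms of order $\epsilon^2$ gives

$$\langle|p_k|^2\rangle_N\le kb^2/\theta+\kappa(N+1)b'^2 .$$

Minimizing over $b$ and $b'$, we obtain

$$\Big\langle\Big|\sum_iz_i^k\Big|^2\Big\rangle_N\le\Big(\frac\beta{2k}+\frac{1-\beta/2}{N+1}\Big)^{-1}\qquad(k,N\ge1).$$

For $\beta<2$ this improves the Gaussian bound $2k/\beta$ of [7] at every frequency.

Theorem 2 also survives the bulk scaling limit. Multiplied by $N$, the angles of the Dyson gas converge in law to the ${\rm Sine}_\beta$ process of intensity $1/2\pi$ [18]. Let $g,h\in C_c^\infty(\mathbb R)$ be real, and put $\hat g(k)=\int g(x)e^{-ikx}\,dx/2\pi$. Apply (4) to $g(Nt)$ and $h(Nt)$, $|t|\le\pi$, with their means subtracted. The squared norm becomes a Riemann sum, and Fatou's lemma gives

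$$\log\mathbb E\exp\Big(\sum_{x\in{\rm Sine}_\beta}(g+\kappa h)(x)-\int(g+\kappa h)\Big)\le\frac2\beta\int_0^\infty k|\hat g(k)|^2dk+\kappa\int(e^h-1-h).$$

The case $h=0$ is Gorbunov's bound [8].

## Appendix A: Convergence and approximation

### A.1 The series of Section 4

The functions $\sigma_\nu$, $N+1\le\nu\le\infty$, form a compact family of positive trigonometric polynomials of bounded degree. Hence $\log\sigma_\nu$ and $1/\sigma_\nu$ are holomorphic and uniformly bounded in a fixed annulus around $\mathbb T$. It follows that $f_k$, $v_k$ and $q_k$ decay exponentially, uniformly in $\nu$.

Let $F^{(d)}$ be the component of $F$ of degree $d$. For some $b>1$, the quantity

$$\sum_db^{2d}\|F^{(d)}\|^2=\exp\Big(\frac1\theta\sum_kkb^{2k}|f_k|^2\Big)$$

is bounded uniformly in $\nu$. So $\|F^{(d)}\|$ also decays exponentially.

Multiplication by $p_k$ has norm at most $\sqrt{(d+k)/\theta}$ in degree $d$. For diagrams with at most $N$ rows we also have

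$$0\le M_\lambda\le1,\qquad0\le\partial_aM_\lambda\le|\lambda|/\theta^2,\qquad0<Y_\lambda\le u .$$

Therefore the series for $R$ and its termwise derivative converge uniformly. The same bounds let us apply (9) to truncations of $F$ and $q$ and pass to the limit.

Finally, in $N$ variables $F$ is holomorphic near the closed unit polydisk. Its homogeneous expansion converges uniformly on $\mathbb T^N$, which justifies the use of (5).

### A.2 Truncation of states

Let $P$ be admissible. We have

$$W\ge-(N-1)\sum_i\log(1+|z_i|),\qquad P\log P\ge P\log P_0-P_0 ,$$

where $P_0=\prod_i(1+|z_i|)^{-2}$. So the negative parts of $PW$ and $P\log P$ are integrable. If $\mathcal F_\beta(P)<\infty$, both functions are integrable.

For $|z-w|\le1$, Young's inequality gives

$$\tfrac12\rho(w)\log\frac1{|z-w|}\le\rho(w)\log_+\rho(w)+|z-w|^{-1/2}.$$

Together with the logarithmic moment, this shows that $I(\rho)$ converges absolutely.

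Choose compact sets $E_j$ increasing to $\mathbb R$, respectively to $\mathbb T\setminus\{1\}$. Let $\tilde P_j$ be the restriction of $P$ to $E_j^N\cap\{P\le j\}$. The corresponding one-particle densities $\tilde\rho_j$ increase to $\rho$, and

$$|\tilde\rho_j\log\tilde\rho_j|\le\rho\,(1+|\log\rho|).$$

When $\mathcal F_\beta(P)<\infty$, dominated convergence applies to each of the four integrals in $\Delta$. Since $\int\tilde P_j\to1$, the normalized states $P_j=\tilde P_j/\int\tilde P_j$ satisfy $\Delta(P_j)\to\Delta(P)$.
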